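# On the convergence of confluent asynchronous iterations for (e)-paracontracting pools: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott (Linear Algebra Appl. 283 (1998) 1–33) proved that a confluent asynchronous iteration of an (e)-paracontracting pool on a closed subset of $\mathbb R^n$ converges to a common fixed point, provided that one exists. The pool may be infinite, its operators may be discontinuous, and the norm may depend on the fixed point. A short, self-contained proof of this theorem is given in its full generality. It follows a single limit point backwards along paths of bounded length in the graph of the iteration. The same argument admits summable errors, as long as the iterates stay in the domain. With bounded delays, it needs the coupling conditions only along some infinite set of times.

*Keywords:* Asynchronous iterations; Paracontractions; Confluence; Common fixed points

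## 1. Introduction

In Ref. [3], Elsner, Koltracht and Neumann compute a common fixed point of finitely many continuous paracontractions $G^k$ by the sequential method $x(j+1):=G^{k(j)}(x(j))$ and by an asynchronous variant of it. Pott [7] passed to the scheme

$$x(j+1):=G^{k(j)}\big(x(s^1(j)),\dots,x(s^{m_{k(j)}}(j))\big),\qquad j=0,1,\dots, \tag{1}$$

in which each operator reads several earlier iterates. His main theorem [7, Theorem 4.2] says that (1) converges to a common fixed point if there is one, the pool of operators is *(e)-paracontracting*, and the iteration is *confluent*. His results on singular linear systems rest on this theorem.

Fang and Antsaklis [4] applied the theory to consensus protocols. Related convergence theorems were proved by Fullmer and Morse [5], through compositions of the update maps, and by Proskurnikov, Calafiore and Cao [8], through averaging inequalities. These two papers treat finitely many continuous paracontractions in a common norm, coupled by linear averaging. For the full theorem we know of no earlier proof other than the original one.

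That proof has six parts and works forwards in time. Let $\lambda$ be the upper limit of the distances from the iterates to a common fixed point. If a late iterate is closer than $\lambda$ by some margin, then so are its near successors, but by a smaller margin. Controlling this loss takes two uniform $\varepsilon$–$\delta$ statements, three interlocking recursive sequences of tolerances, and two quantitative inductions along paths.

We work backwards, where there is no loss to control. If a subsequence of iterates tends to a point at distance exactly $\lambda>0$, then, along a further subsequence, the iterates from which they were computed tend to the *same* point. Moreover, the operators used fix this point. Finitely many repetitions of this step prove the theorem.

Several ingredients are borrowed. The plan of showing that an accumulation point is a common fixed point, and then measuring distances from it, is that of Refs. [3,7]. The use of $\lambda$ and of an accumulation point of the iterates $x(b_j)$ defined below is Pott's. The maximum over a delay window is a standard tool, see Refs. [1,9]. Forcing equality in a contraction inequality by compactness is also familiar; Lorenz and Lorenz [6] do so for equicontinuous families of averaging maps. Our contribution is the backward step, a kind of discrete maximum principle, and the observation that it replaces all the quantitative parts of Pott's proof.

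Section 2 recalls the iteration scheme. Section 3 contains the criterion of contraction and the one lemma we need. In Section 4 we prove the theorem and then read off an extension. No result from the literature is used in the proofs.

## 2. Confluent asynchronous iterations

The definitions in this and the next section are those of Ref. [7].

**Definition 2.1.** Let $D\subset\mathbb R^n$ be closed, $m\in\mathbb N$, and $\mathbb K$ a nonempty set. A *pool* on $D$ is a family $\mathcal G=\{G^k\mid k\in\mathbb K\}$ of operators $G^k:D^{m_k}\to D$ with $1\le m_k\le m$. A point $\xi\in D$ is a *fixed point* of $G^k$ if $G^k(\xi,\dots,\xi)=\xi$. It is a *common fixed point* if this holds for every $k$.

Let initial vectors $x(-M),\dots,x(0)\in D$, indices $k(j)\in\mathbb K$ and integers $-M\le s^l(j)\le j$ be given. The sequence (1) is then called an *asynchronous iteration*. We abbreviate it by

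$$x(j+1)=G^{k(j)}(X_j),\qquad X_j:=\big(x(s^1(j)),\dots,x(s^{m_{k(j)}}(j))\big).$$

The *graph* of the iteration has the integers $v\ge -M$ as vertices, and an edge from $s^l(j)$ to $j+1$ for all $j$ and $l$. For $v\ge1$ we call $G^{k(v-1)}$ the *operator at* $v$. We write $u\preceq v$ if there is a directed path, possibly of length zero, from $u$ to $v$. Vertices increase along edges, so such a path has length at most $v-u$.

**Definition 2.2.** The iteration is *confluent* if there are numbers $n_0,b\in\mathbb N$, $s\in\mathbb N_0$, $c_k\in\mathbb N$ $(k\in\mathbb K)$ and vertices $b_j\in\mathbb N$ $(j\ge n_0)$ such that

(i) $b_j\preceq v$ whenever $v\ge j\ge n_0$;

(ii) $j-b_j\le b$ for all $j\ge n_0$;

(iii) $j-s^l(j)\le s$ for all $j$ and $l$;

(iv) for all $k\in\mathbb K$ and $j\ge n_0$ there is a vertex $w^k_j$ with operator $G^k$ and $b_j\preceq w^k_j\preceq b_{j+c_k}$.

## 3. The criterion of contraction

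Let a norm $\|\cdot\|_\xi$ on $\mathbb R^n$ be given for each $\xi\in D$. For a tuple $X=(x^1,\dots,x^p)$ of vectors put

$$d_\xi(X):=\max_{1\le l\le p}\|x^l-\xi\|_\xi .$$

Let $\mathbb K_\xi$ be the set of those $k$ for which $\xi$ is a fixed point of $G^k$. A function on $D^{m_k}$ is also regarded as a function on $D^m$ which ignores the last $m-m_k$ entries.

**Definition 3.1.** The pool $\mathcal G$ is *(e)-paracontracting* if for every $\xi\in D$ with $\mathbb K_\xi\neq\emptyset$ there are functionals $\omega^k_\xi:D^{m_k}\to[0,1]$, $k\in\mathbb K_\xi$, with the following properties.

(a) For all $k\in\mathbb K_\xi$ and $X\in D^{m_k}$,
$$\|G^k(X)-\xi\|_\xi\le\omega^k_\xi(X)\,d_\xi(X).$$

(b) The functionals are equicontinuous: if $Y\to X$ in $D^m$, then
$$\sup_{k\in\mathbb K_\xi}|\omega^k_\xi(Y)-\omega^k_\xi(X)|\to0 .$$

(c) For every $X=(x^1,\dots,x^m)\in D^m$ for which the set
$$\mathbb K_{X,\xi}:=\{k\in\mathbb K_\xi\mid G^k(X)\ne x^l\text{ for some }l\le m_k\}$$
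is nonempty, $\sup_{k\in\mathbb K_{X,\xi}}\omega^k_\xi(X)<1$.

In Ref. [7] the norms are also required to be equivalent with a common constant. We omit this requirement, since we shall not use it.

The following lemma is the backward step.

**Lemma 3.1.** *Let $\xi$ be a common fixed point of an (e)-paracontracting pool. Let $k_r\in\mathbb K$ and $Y_r\in D^{m_{k_r}}$, $r=0,1,\dots$, satisfy*

$$G^{k_r}(Y_r)\to y\ne\xi,\qquad \limsup_{r\to\infty}d_\xi(Y_r)\le\|y-\xi\|_\xi . \tag{2}$$

*Then there is a subsequence along which all entries of $Y_r$ tend to $y$, and $y$ is a fixed point of every $G^{k_r}$.*

**Proof.** The $Y_r$ are bounded and $D$ is closed. After passing to a subsequence, $m_{k_r}=p$ is constant and $Y_r\to Y\in D^p$. (To apply (b) and (c), append $m-p$ copies of $\xi$ to these tuples.) For large $r$, (a) gives

$$1\ \ge\ \omega^{k_r}_\xi(Y_r)\ \ge\ \frac{\|G^{k_r}(Y_r)-\xi\|_\xi}{d_\xi(Y_r)} .$$

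Hence $\omega^{k_r}_\xi(Y_r)\to1$ by (2), and $\omega^{k_r}_\xi(Y)\to1$ by (b). By (c), for all large $r$ the vector $G^{k_r}(Y)$ equals each of the $p$ entries of $Y$. Thus $Y=(z,\dots,z)$, and $z$ is a fixed point of these $G^{k_r}$. Now (a), applied at the fixed point $z$, gives

$$\|G^{k_r}(Y_r)-z\|_z\le d_z(Y_r)\to0 .$$

Therefore $z=y$. $\square$

## 4. Convergence theorems

**Theorem 4.1** (Pott [7, Theorem 4.2]). *If an (e)-paracontracting pool $\mathcal G$ on $D$ has a common fixed point, then every confluent asynchronous iteration of $\mathcal G$ converges to a common fixed point of $\mathcal G$.*

**Proof.** The proof has three parts.

**I.** (Limit points.) For a common fixed point $\xi$ and $j\ge0$ put

$$\mu_j(\xi):=\max_{0\le i\le s}\|x(j+i)-\xi\|_\xi .$$

By (iii), the entries of $X_{j+s}$ are among $x(j),\dots,x(j+s)$, so

$$d_\xi(X_{j+s})\le\mu_j(\xi). \tag{3}$$

With (a) this gives $\mu_{j+1}(\xi)\le\mu_j(\xi)$. Hence the iterates are bounded and $\lambda(\xi):=\lim_j\mu_j(\xi)$ exists. We have to find a common fixed point at which $\lambda$ vanishes.

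Choose, once and for all, an infinite set $J$ of integers $j\geq n_0$ along which

$$x(b_j)\to\eta,\qquad x(j+i)\to y_i\quad(i=0,\dots,s)$$

for some $\eta,y_0,\dots,y_s\in D$. Then every common fixed point $\xi$ satisfies

$$\lambda(\xi)=\max_{0\le i\le s}\|y_i-\xi\|_\xi . \tag{4}$$

**II.** *If $\xi$ is a common fixed point with $\lambda(\xi)>0$, then $\eta$ is a common fixed point and $\lambda(\xi)=\|\eta-\xi\|_\xi$.*

Let $i$ attain the maximum in (4), and fix $k\in\mathbb K$. By (i) and (iv), for all large $j\in J$ there is a path

$$w^k_{j-c_k}\ \preceq\ b_j\ \preceq\ j+i . \tag{5}$$

Its first vertex is at least $b_{j-c_k}\ge j-c_k-b$, so its length is at most $c_k+b+s$. Along a subsequence of $J$, these paths have a common length $L$ and contain $b_j$ in the same position. List their vertices backwards as

$$v^0_j=j+i,\quad v^1_j,\quad\dots,\quad v^L_j=w^k_{j-c_k}.$$

Suppose that $x(v^t_j)\to y_i$, as is the case for $t=0$. Since $v^t_j\to\infty$, Eqs. (1) and (3) give

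$$G^{k(v^t_j-1)}\big(X_{v^t_j-1}\big)\to y_i\neq\xi,\qquad \limsup_j d_\xi\big(X_{v^t_j-1}\big)\le\lambda(\xi)=\|y_i-\xi\|_\xi . \tag{6}$$

By Lemma 3.1, along a further subsequence, the operators at $v^t_j$ fix $y_i$ and all entries of $X_{v^t_j-1}$ tend to $y_i$. If $t<L$, one of these entries is $x(v^{t+1}_j)$, so $x(v^{t+1}_j)\to y_i$.

Apply this for $t=0,\dots,L$ in turn. At the position of $b_j$ we obtain $\eta=y_i$. At $t=L$ we obtain that this point is fixed by $G^k$. As $k$ was arbitrary and $\eta$ does not depend on it, II follows.

**III.** (Conclusion.) Let $\xi$ be a common fixed point. If $\lambda(\xi)=0$, then $x(j)\to\xi$. Otherwise $\eta$ is a common fixed point by II. If $\lambda(\eta)$ were positive, II with $\eta$ in place of $\xi$ would give $\lambda(\eta)=\|\eta-\eta\|_\eta=0$. Hence $\lambda(\eta)=0$, that is, $x(j)\to\eta$. $\square$

The paths (5) were needed only along one subsequence of times, and in part II the recursion (1) entered only through a limit. This leads to the following extension.

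**Theorem 4.2.** *Let $\mathcal G$ be an (e)-paracontracting pool on $D$ with a common fixed point. Let $x(j)$, $j\ge-M$, be a sequence in $D$ with*

$$x(j+1)=G^{k(j)}(X_j)+e_j\quad(j\ge0),\qquad\sum_{j=0}^\infty\|e_j\|<\infty ,$$

*and let the delays be bounded by $s$ as in (iii). Assume that there are an infinite set $J_0\subset\mathbb N$ and vertices $b_j$, $j\in J_0$, such that*

*(A) $b_j\preceq j+i$ for all $j\in J_0$ and $i=0,\dots,s$;*

*(B) for each $k\in\mathbb K$ there is a constant $C_k$ such that, for all large $j\in J_0$, some vertex $w\ge j-C_k$ with operator $G^k$ satisfies $w\preceq b_j$.*

*Then $x(j)$ converges to a common fixed point of $\mathcal G$.*

**Proof.** The errors are summable in every norm on $\mathbb R^n$. In part I, (3) and (a) now give $\mu_{j+1}(\xi)\le\mu_j(\xi)+\|e_{j+s}\|_\xi$. As usual for quasi-Fejér sequences (cf. Ref. [2]), we add the tail of the series: the nonnegative sequence

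$$\mu_j(\xi)+\sum_{q\ge j+s}\|e_q\|_\xi,\qquad j=0,1,\dots,$$

is nonincreasing. So the iterates are again bounded and $\lambda(\xi)=\lim_j\mu_j(\xi)$ exists. Choose $J$ inside $J_0$.

In part II, replace (5) by the path $w\preceq b_j\preceq j+i$ given by (A) and (B). Its vertices lie between $j-C_k$ and $j+s$. The relations (6) remain true because $e_j\to0$. The rest of the proof is unchanged. $\square$

**Remark 4.1.** A confluent iteration satisfies (A) and (B) with $J_0=\{n_0,n_0+1,\dots\}$ and $C_k=c_k+b$. Thus Theorem 4.2 contains the convergence assertion of [7, Theorem 4.3] on asymptotical pools, without the additional hypothesis made there that $\mathcal G$ is strictly nonexpansive.

**Example 4.1.** Conditions (iii), (A) and (B) together are strictly weaker than confluence. Let the pool consist of $G(x^1,x^2)=(x^1+x^2)/2$ on $D=\mathbb R$. Since $|G(X)-\xi|=d_\xi(X)-|x^1-x^2|/2$, it is (e)-paracontracting with

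$$\omega_\xi(X)=1-\frac{|x^1-x^2|}{2\,(1+d_\xi(X))}.$$

Take $M=1$ and $s^1(j)=j-1$. Let $s^2(j)=j$ if $j$ is a positive square, and $s^2(j)=j-1$ otherwise. Then Theorem 4.2 applies with $s=1$, $J_0$ the set of positive squares, and $b_j=j$.

On the other hand, for any $b$ there are arbitrarily large $j$ such that $[j-b,j]$ contains no square. All edges within $[j-b,j+1]$ then preserve parity, so no vertex $u\ge j-b$ satisfies both $u\preceq j$ and $u\preceq j+1$. Hence the iteration is not confluent.
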